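\documentclass{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}

\title{Strong Implementation in the Misinformation Filtering Game: A Proof by One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the strong implementation theorem of Dave, Chremos, and Malikopoulos, whose mechanism lets a government pay social media platforms to filter misinformation. As in their model, competition is symmetric and each platform has at least two competitors. We show that every generalized Nash equilibrium maximizes social welfare among the feasible allocations that the government can afford at the equilibrium price. The proof adds up the payoffs from one deviation per player. It needs no preliminary lemma, concavity, or differentiability, and it also yields budget balance and individual rationality. The affordability restriction, which is present in the original proof, can be dropped when the budget is large enough, but not in general.
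\end{abstract}

\section{Introduction}

A social media platform that filters misleading posts loses engagement, while the benefits go to its competitors and to the public. Left alone, it therefore has little reason to filter. Dave, Chremos, and Malikopoulos \cite{dave} addressed this conflict with a mechanism in which the platforms and a government propose filters and prices, and a social planner converts the proposals into allocations and taxes. Their main result, the strong implementation theorem \cite[Theorem 2]{dave}, states that every generalized Nash equilibrium (GNE) of the induced game solves the planner's welfare problem.

The argument in \cite{dave} has several stages. Two lemmas show that the penalty terms in the taxes vanish at equilibrium. Budget balance and feasibility are derived next. Finally, the Karush--Kuhn--Tucker (KKT) systems of the platforms, the government, and the planner, nineteen displayed conditions in all, are matched multiplier by multiplier. This last stage requires concave and differentiable data. Matching KKT systems is also the method used for other network mechanisms \cite{heydaribeni}.

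An older route goes through Lindahl equilibria, following Hurwicz \cite{hurwicz} and Walker \cite{walker}. One shows that the equilibrium taxes reduce to linear prices, deduces that the players act as price takers, and applies the first welfare theorem. Network mechanisms in this tradition appear in \cite{kakhbod} and in the work of Sharma and Teneketzis \cite{sharma}, whose setting is the closest to that of \cite{dave}. The same route is taken in \cite[Theorem 5]{dave} to argue Pareto efficiency for quasi-concave valuations.

We borrow two ideas from earlier work. Adding the players' optimality inequalities is the classical proof of the first welfare theorem for quasi-linear utilities \cite{mascolell}, and it also underlies smoothness arguments \cite{roughgarden}. Escaping a penalty by proposing zero prices is a familiar device for mechanisms of Hurwicz's type, and it is used in \cite[Theorem 4]{dave} to reach the zero allocation.

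Our contribution is a proof that omits the preliminary stages of both routes. We exhibit a deviation by which a platform obtains any filters it wishes and is paid for all the trust that its own filter generates. We then add the resulting inequalities \emph{with the equilibrium penalties left in}. Evaluated at the equilibrium allocation, the sum shows that the penalties vanish. Evaluated at any other feasible allocation that is affordable at the equilibrium price, it shows optimality. No result of \cite{dave}, and no external theorem, is used in this proof.

We recall the model in Section II and the mechanism in Section III. Section IV contains the proof. In Section V, we discuss it and show by an example that the budget restriction is needed. We conclude in Section VI. Appendix A treats the separate question of whether a GNE exists.

\section{Problem Formulation}

The players form the set $\J=\I\cup\{0\}$, where $\I$ is a finite nonempty set of platforms and $0$ is the government. An \emph{allocation} is a vector $a\in[0,1]^{\J}$.

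\subsection{The Platforms}

Platform $i\in\I$ applies the filter $a_i$ and has a fraction $n_i>0$ of all users, with $\sum_{i\in\I}n_i=1$. The average trust of its users is $h_i(a_i)\in[0,1]$. Its valuation $v_i(a)\in\mathbb{R}$ depends only on the filters of a set $\C_i\subseteq\I$ of competing platforms, with $i\in\C_i$. We write $\C_{-i}=\C_i\setminus\{i\}$, $\D_i=\C_i\cup\{0\}$, and $\D_{-i}=\D_i\setminus\{i\}$.

\subsection{The Government}

The coordinate $a_0$ is a lower bound on aggregate trust, so the feasible allocations form the set
\begin{equation*}
\F:=\Big\{a\in[0,1]^{\J}: a_0\le\sum_{i\in\I}n_ih_i(a_i)\Big\}.
\end{equation*}
The government has a valuation $v_0(a_0)\in\mathbb{R}$ and a budget $b_0\in[0,\infty]$.

\subsection{Assumptions}

We keep the structural assumption of \cite{dave}.

\begin{assumption}\label{as:structure}
For all $i,l\in\I$, we have $|\C_i|\ge3$, and $l\in\C_i$ if and only if $i\in\C_l$.
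\end{assumption}

In \cite{dave}, the valuations and trust functions are also monotone, concave, and differentiable. Theorem \ref{thm:main} needs none of these properties. The monitoring and excludability assumptions of \cite{dave} are part of the rules of the game: the constraints in Definition \ref{def:gne} below are enforced, and a platform that does not participate receives $v_i(0)$.

\subsection{Problem Statement}

When the taxes sum to zero, the social welfare is
\begin{equation*}
W(a):=v_0(a_0)+\sum_{i\in\I}v_i(a).
\end{equation*}

\begin{problem}\label{pr:planner}
Given the price $\pi_0\ge0$ that the government pays per unit of trust,
\begin{equation*}
\max_{a\in\F}\;W(a)\quad\text{subject to}\quad \pi_0a_0\le b_0.
\end{equation*}
\end{problem}

\begin{remark}\label{rem:budget}
In \cite[Problem 1]{dave}, the budget constraint is written as $0\le\tau_0\le b_0$, where $\tau_0$ is the government's payment. In the proof of \cite[Theorem 2]{dave}, it enters the planner's KKT system as $\pi_0a_0\le b_0$, with $\pi_0$ set to the equilibrium price. Thus, Problem \ref{pr:planner} is the problem solved there. If the taxes are instead read as free variables, they can all be set to zero, and the problem becomes $\max_{\F}W$. Corollary \ref{cor:free} and Section V-B address that reading.
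\end{remark}

\section{Mechanism Design Approach}

In this section, we restate the mechanism of \cite{dave}.

\subsection{Messages and Allocations}

The message $m_i$ of platform $i$ consists of a trust level $\tilde h_i\ge0$, prices $\tilde p^i_l\ge0$ for $l\in\D_{-i}$, and proposals $\tilde a^i_k\in\mathbb{R}$ for $k\in\D_i$. The government's message $m_0$ consists of a price $\tilde p_0\ge0$ and a proposal $\tilde a^0_0\in\mathbb{R}$. The planner accepts only profiles $m$ with $s(m):=\sum_{k\in\I}n_k\tilde h_k>0$. She allocates the filters and the lower bound
\begin{equation}\label{eq:alpha}
\alpha_i(m):=\sum_{k\in\C_i}\frac{\tilde a^k_i}{|\C_i|},\qquad
\alpha_0(m):=\sum_{k\in\J}\frac{\tilde a^k_0}{|\J|},
\end{equation}
and she requires platform $i$ to contribute the trust
\begin{equation}\label{eq:eta}
\eta_i(m):=\min\Big\{\frac{n_i\tilde h_i}{s(m)}\,\alpha_0(m),\,1\Big\}.
\end{equation}

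\subsection{Prices and Taxes}

For $i\in\I$ and $l\in\C_{-i}$, the allocated prices are
\begin{equation}\label{eq:prices}
\pi^i_l:=\sum_{k\in\C_l\setminus\{i,l\}}\frac{\tilde p^k_l}{|\C_l|-2},\qquad
\pi_0:=\sum_{k\in\I}\frac{\tilde p^k_0}{|\I|}.
\end{equation}
At these prices, the net payment of platform $i$ to its competitors for an allocation $a$ is
\begin{equation*}
L_i(a):=\sum_{l\in\C_{-i}}\big(\pi^i_la_l-\pi^l_ia_i\big).
\end{equation*}
The taxes are
\begin{align*}
\tau_i(m)&:=L_i(\alpha(m))-\tilde p_0\,\eta_i(m)+Q_i(m),\\
\tau_0(m)&:=\pi_0\,\alpha_0(m)+Q_0(m),
\end{align*}
with the nonnegative penalties
\begin{equation*}
Q_i:=\sum_{l\in\D_{-i}}\tilde p^i_l\,(\tilde a^i_l-\tilde a^{-i}_l)^2,\qquad
Q_0:=(\tilde p_0-\pi_0)^2.
\end{equation*}
Here $\tilde a^{-i}_l$ is the average of the other players' proposals for coordinate $l$. The utility $u_j(m)$ of player $j\in\J$ is its valuation at $\alpha(m)$ minus $\tau_j(m)$.

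\subsection{Generalized Nash Equilibrium}

\begin{definition}\label{def:gne}
An accepted profile is \emph{admissible for platform $i$} if $\alpha_k\in[0,1]$ for all $k\in\D_i$ and $\eta_i\le n_ih_i(\alpha_i)$. It is \emph{admissible for the government} if $\alpha_0\in[0,1]$ and $\pi_0\alpha_0\le b_0$. A \emph{GNE} is a profile that is admissible for all players, and from which no player gains by a unilateral deviation that is admissible for that player.
\end{definition}

\begin{remark}\label{rem:gne}
These are the constraints of \cite[Problems 2 and 3]{dave}, together with the requirement that allocations stay in $[0,1]$. Allowing more deviations can only remove equilibria, so it does not affect Theorem \ref{thm:main}. The definition displayed in \cite[Section III-C]{dave} places no budget constraint on the government. It is the case $b_0=\infty$ of Definition \ref{def:gne}.
\end{remark}

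\section{Properties of the Mechanism}

We now prove feasibility, budget balance, and optimality together.

\begin{theorem}[\textbf{Strong Implementation}]\label{thm:main}
Let Assumption \ref{as:structure} hold, and let $m^*$ be any GNE. Then $a^*:=\alpha(m^*)$ is an optimal solution of Problem \ref{pr:planner} at the equilibrium price $\pi_0$. In particular, if that problem has a unique solution, then $a^*$ equals it. Moreover, $\sum_{j\in\J}\tau_j(m^*)=0$ and $0\le\tau_0(m^*)=\pi_0a_0^*\le b_0$.
\end{theorem}

\begin{proof}
Let $\tilde p_0$, $\pi_0$, and $L_i$ take their values at $m^*$. Admissibility gives $a^*\in[0,1]^{\J}$ and $\pi_0a^*_0\le b_0$. Since $a_0^*\le1$, the cap in \eqref{eq:eta} has no effect, so
\begin{equation}\label{eq:feasible}
a^*_0=\sum_{i\in\I}\eta_i(m^*)\le\sum_{i\in\I}n_ih_i(a^*_i).
\end{equation}
Thus, $a^*$ satisfies the constraints of Problem \ref{pr:planner}. Let $a$ be any allocation that satisfies them.

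\textit{1) One deviation per player:} Proposals range over $\mathbb{R}$, so a player can move each average in \eqref{eq:alpha} to which it contributes to any value. The government can propose the price $\pi_0$, which does not depend on $m_0$, and move $\alpha_0$ to $a_0$. This is admissible, and hence
\begin{equation}\label{eq:gov}
u_0(m^*)\ge v_0(a_0)-\pi_0a_0.
\end{equation}
Platform $i$ can propose zero prices and $\tilde h_i=\max_k\tilde h^*_k$. Then $Q_i=0$, and the new value of $s$ lies in $(0,\tilde h_i]$. It can also move $\alpha_k$ to $a_k$ for all $k\in\C_i$, and $\alpha_0$ to $h_i(a_i)s/\tilde h_i\in[0,1]$. By \eqref{eq:eta}, this makes $\eta_i=n_ih_i(a_i)$, so the deviation is admissible. Neither $\tilde p_0$ nor the prices in $L_i$ depend on $m_i$, and hence
\begin{equation}\label{eq:platform}
u_i(m^*)\ge v_i(a)+\tilde p_0\,n_ih_i(a_i)-L_i(a).
\end{equation}

\textit{2) The sum:} By symmetry of competition, each term $\pi^i_la_l$ is added in $L_i$ and subtracted in $L_l$, so $\sum_iL_i\equiv0$. Add \eqref{eq:gov} and all the inequalities \eqref{eq:platform}. Use the equality in \eqref{eq:feasible} on the left, and $\tilde p_0\sum_in_ih_i(a_i)\ge\tilde p_0a_0$ on the right. With $Q:=\sum_{j\in\J}Q_j(m^*)$, we obtain
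\begin{equation}\label{eq:master}
W(a^*)+(\tilde p_0-\pi_0)a^*_0-Q\;\ge\;W(a)+(\tilde p_0-\pi_0)a_0.
\end{equation}
The choice $a=a^*$ gives $Q\le0$. Thus, every penalty vanishes, and in particular $\tilde p_0=\pi_0$. Now \eqref{eq:master} reads $W(a^*)\ge W(a)$, which is optimality. Finally, $\tau_0(m^*)=\pi_0a_0^*$, and the taxes sum to $(\pi_0-\tilde p_0)a^*_0+Q=0$.
\end{proof}

Voluntary participation follows from the same deviations.

\begin{corollary}[\textbf{Individual Rationality}]\label{cor:ir}
In the setting of Theorem \ref{thm:main}, $u_j(m^*)\ge v_j(0)$ for every $j\in\J$.
\end{corollary}

\begin{proof}
Take $a=0$ in \eqref{eq:gov} and \eqref{eq:platform}.
\end{proof}

Next, we give conditions under which the equilibrium price can be removed from the statement.

\begin{corollary}[\textbf{Nonbinding Budget}]\label{cor:free}
In the setting of Theorem \ref{thm:main}, $a^*$ maximizes $W$ over all of $\F$ if either (i) $b_0\ge v_0(t)-v_0(0)$ for all $t\in[0,1]$, or (ii) $v_0$ is concave and $\tau_0(m^*)<b_0$.
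\end{corollary}

\begin{proof}
The constraint $\pi_0a_0\le b_0$ on $a$ was used only to obtain \eqref{eq:gov}. Let $f(t):=v_0(t)-\pi_0t$. We know that $u_0(m^*)=f(a^*_0)\ge f(t)$ whenever $\pi_0t\le b_0$, and it suffices to extend this to all $t\in[0,1]$. In case (i), $\pi_0t>b_0$ implies $f(t)<v_0(t)-b_0\le f(0)\le f(a_0^*)$. In case (ii), $a^*_0$ is a local maximizer of the concave function $f$ on $[0,1]$, and hence a global one.
\end{proof}

\section{Discussion}

\subsection{Interpretation of the Results}

Inequality \eqref{eq:master} has a plain meaning. Each player can secure its part of any feasible, affordable allocation at the current prices and without a penalty. For the equilibrium allocation itself, this shows that no penalty is being paid. The remaining payments then cancel, so no such allocation has a larger total value.

The conclusions of Lemmas 1--3 and Theorems 1 and 4 of \cite{dave} are now consequences of this argument rather than separate steps. The argument also settles a concern raised after \cite[Theorem 5]{dave}, that an equilibrium might be suboptimal when the valuations are only quasi-concave. Every GNE solves Problem \ref{pr:planner}, whatever the shape of the valuations.

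Remarks \ref{rem:budget} and \ref{rem:gne} describe two consistent ways to read \cite[Theorem 2]{dave}, and we have proved both. If the budget constrains both the government and the planner, the result is Theorem \ref{thm:main}. If it constrains neither, the result is Theorem \ref{thm:main} with $b_0=\infty$. One might also constrain the government but leave the planner's taxes free. The statement then holds under the conditions of Corollary \ref{cor:free}, but it is false in general, as we show next.

\subsection{An Example}

Consider three mutually competing platforms with $n_i=1/3$ and $h_i(t)=t$. Let $b_0=3/2$, $v_0(t)=6t$, and
\begin{equation*}
v_i(a)=3-3a_i+\sum_{l\in\C_{-i}}a_l.
\end{equation*}
These data satisfy the assumptions of \cite{dave}. Let every proposed filter and lower bound be $1/2$, every $\tilde h_i$ and every proposed filter price be $1$, and $\tilde p_0=\tilde p^i_0=3$. Then $\eta_i=1/6$, and the profile is admissible for all players.

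After any admissible deviation, platform $i$ receives $3-\alpha_i+3\eta_i-Q_i\le3$, because $\eta_i\le\alpha_i/3$. Likewise, the government receives $3\alpha_0-Q_0\le3/2$, because $3\alpha_0\le b_0$. The given profile attains both bounds, so it is a GNE. Its welfare is $21/2$, whereas $(1,1,1,1)\in\F$ has welfare $12$. Hence, the constraint $\pi_0a_0\le b_0$ cannot be deleted from Problem \ref{pr:planner}.

\section{Conclusions and Future Work}

We derived the strong implementation theorem of \cite{dave}, together with budget balance and individual rationality, from one deviation per player and one sum. No regularity of the valuations or trust functions was needed. We did not treat the modified mechanism of \cite[Appendix A]{dave}, which allows $|\C_i|=2$. There, a zero price proposal may itself be penalized, and it would be useful to find a deviation that gives an equally short proof.

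\section*{Appendix A}

The existence of a GNE is a separate claim, \cite[Theorem 3]{dave}, on which nothing above depends. In this appendix, we show that it fails as stated, and we prove a corrected version.

For a given profile, let $\phi_i(a)$ denote the right side of \eqref{eq:platform} at that profile's prices. Since $Q_i\ge0$ and $\eta_i\le n_ih_i(\alpha_i)$, every admissible message of platform $i$ satisfies
\begin{equation}\label{eq:upper}
u_i\le\phi_i(\alpha).
\end{equation}
The derivation of \eqref{eq:platform} is valid for every $a\in[0,1]^{\J}$. Hence, a GNE allocation maximizes each $\phi_i$ over $[0,1]^{\J}$.

\begin{proposition}
There is an instance with four platforms that satisfies the assumptions of \cite{dave} and has no GNE.
\end{proposition}

\begin{proof}
Let $\C_i=\I=\{1,2,3,4\}$, $n_i=1/4$, $h_i(t)=v_0(t)=t$, and $b_0\ge1$. With $w=(3,1,1,1)$, let
\begin{equation*}
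v_i(a)=8-8a_i^2+w_i\sum_{l\in\C_{-i}}a_l.
\end{equation*}
By Corollary \ref{cor:free}(i), a GNE allocation $a^*$ maximizes $W$ over $\F$. Thus, $a^*_0=\frac14\sum_{i\in\I}a^*_i$, and $a^*_4$ maximizes $\frac{21}{4}t-8t^2$, so $a^*_4=21/64\in(0,1)$. For $i\le3$, the function $\phi_i$ is affine in $a_4$ with slope $w_i-\pi^i_4$, and this slope must vanish. But then \eqref{eq:prices} gives $\tilde p^1_4=\pi^2_4+\pi^3_4-\pi^1_4=-1$, which is not an allowed price.
\end{proof}

The obstruction is that the averages in \eqref{eq:prices} cannot produce every nonnegative price vector. Cyclic indexing, as in \cite{hurwicz,walker,sharma}, removes it. Order each set $\C_{-l}$ cyclically, and let $\pi^i_l$ be the price proposed for $l$ by the successor of $i$. This \emph{cyclic rule} agrees with \eqref{eq:prices} when $|\C_l|=3$. The prices in $L_i$ remain independent of $m_i$, so Section IV applies without change.

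\begin{proposition}
Let Assumption \ref{as:structure} hold, and let $b_0>0$. Suppose that all valuations and trust functions are jointly concave and differentiable, each $h_i$ is strictly increasing, and each $v_i$ is nondecreasing in $a_l$ for $l\in\C_{-i}$. Then the mechanism with the cyclic rule has a GNE. If also $b_0\ge v_0(t)-v_0(0)$ for all $t$, then every maximizer of $W$ over $\F$ is a GNE allocation.
\end{proposition}

\begin{proof}
Define $\hat v_0$ by $\hat v_0(0)=v_0(0)$ and $\hat v_0'(t)=\min\{v_0'(t),b_0/t\}$, where $b_0/0:=\infty$. This derivative is continuous and nonincreasing, so $\hat v_0$ is concave. Under the additional hypothesis, $tv_0'(t)\le v_0(t)-v_0(0)\le b_0$, and so $\hat v_0=v_0$. It therefore suffices to implement an arbitrary maximizer $a^\circ$ of $\hat W:=\hat v_0+\sum_{i\in\I}v_i$ over the compact set $\F$.

Let $H(a):=\sum_in_ih_i(a_i)$. The convex constraint $a_0\le H(a)$ is strict at $(0,1,\dots,1)$. By Slater's theorem \cite[Sections 5.2.3 and 5.5.2]{boyd}, there is $p\ge0$ such that $a^\circ$ maximizes
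\begin{equation*}
\Lambda(a):=\hat W(a)+p\,(H(a)-a_0)
\end{equation*}
over $[0,1]^{\J}$, and $p\,(H(a^\circ)-a^\circ_0)=0$.

Let all players propose the coordinates of $a^\circ$, and let $\tilde p_0=\tilde p^i_0=p$. Using the cyclic rule, choose the other price proposals so that $\pi^i_l=\partial_lv_i(a^\circ)\ge0$. Let $\tilde h_i=h_i(a^\circ_i)$ if $H(a^\circ)>0$, and $\tilde h_i=1$ otherwise. Then $\alpha=a^\circ$, all penalties vanish, and $\eta_i\le n_ih_i(a^\circ_i)$, with equality if $p>0$.

\textit{1) Platforms:} Platform $i$ receives $\phi_i(a^\circ)$. At $a^\circ$, we have $\partial_i\phi_i=\partial_i\Lambda$, and the other partial derivatives of $\phi_i$ vanish. By concavity,
\begin{equation*}
\phi_i(a)-\phi_i(a^\circ)\le\partial_i\Lambda(a^\circ)\,(a_i-a^\circ_i)\le0
\end{equation*}
for all $a\in[0,1]^{\J}$. By \eqref{eq:upper}, no admissible deviation is profitable.

\textit{2) Government:} The point $t=a^\circ_0$ maximizes $\hat v_0(t)-pt$ over $[0,1]$. If $t>0$, then $p\le\hat v_0'(t)$, so $pt\le b_0$ and $p\le v_0'(t)$. Thus, $t$ is affordable, as it also is when $t=0$, and lowering it does not help. If $t<1$, then $p\ge\hat v_0'(t)$, so either $p\ge v_0'(t)$ or $pt\ge b_0>0$. Thus, raising $t$ either does not help or is unaffordable. Changing $\tilde p_0$ only adds a penalty. Hence, the profile is a GNE.
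\end{proof}

\end{document}
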